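# Sampled Posterior p-Values on Normalized Data Remain Calibrated in Poisson Hierarchical Models with an Unknown Random-Effects Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The sampled posterior p-value (SPP) checks a model at a single posterior draw. It is uniform when the prior used in the analysis also generated the parameters. In a hierarchical model this requires knowing the random-effects distribution, and a wrong choice is not corrected by collecting more units.

**Methodology/Principal Findings:** We study Poisson counts in a balanced design, with unknown fixed effects, one random effect per unit and a Dirichlet process prior whose base measure is heavy-tailed, for example log-normal. The true random-effects distribution is fixed. It must have a density component bounded below on some interval, and a tail lying between two stretched exponentials. We prove that the entire vector of quantile residuals at one posterior draw approaches an independent uniform sample in total variation. The SPP is therefore asymptotically uniform, uniformly over all discrepancy functions of these residuals. We also identify its power against identically distributed local alternatives, and show that calibration can fail with the conjugate gamma base measure.

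**Conclusions/Significance:** In this class of models the data can be used both to learn the random-effects distribution and to check the likelihood, with no correction, even with one random effect per observation.

## Introduction

Gosselin [1] asked for a goodness-of-fit p-value that can be read from a single Bayesian fit and whose distribution is known for every discrepancy function. Building on Johnson [2,3], he recommended the sampled posterior p-value, which compares the data with replicates simulated at one posterior draw. He distinguished the *statistical* prior, used in the analysis, from the *probabilistic* prior, which generates the parameters. The SPP is exactly uniform when they agree. When they differ, his argument requires the posterior to concentrate at the true parameter, and he noted that this can fail in hierarchical models.

These are the models in which the difference between the two priors matters most. Each unit has its own random effect and only a few observations, so the posterior of that effect never concentrates. A small p-value may then indicate either a wrong likelihood or a wrong random-effects distribution.

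The natural remedy is to learn that distribution with a Dirichlet process. It is not clear that this should work. The Dirichlet process is supported on discrete distributions, so exactness under the prior says nothing about a continuous truth. Estimating a mixing distribution is also a severely ill-posed problem, whereas a discrepancy function can detect biases of order $n^{-1/2}$.

We show that the remedy works for Poisson counts in balanced designs. We assume that the true distribution has a density component bounded below on an interval and a tail between two stretched exponentials, and that the base measure is heavy-tailed; see (A1)–(A3) below. We obtain three results:

(i) the posterior of the mixture probabilities satisfies a Bernstein–von Mises theorem (Theorem 1);

(ii) the SPP is asymptotically uniform, uniformly over all discrepancy functions of the normalized data, including those that change with $n$ (Theorem 2, the main result);

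(iii) against identically distributed local alternatives orthogonal to the nuisance directions, it has the same asymptotic power as the SPP of an analyst who knows the probabilistic prior and the fixed effects (Theorem 3).

We then give two examples in which a more restrictive statistical prior makes the SPP reject a correct likelihood with probability tending to one.

## Materials and Methods

### Review of published results

Exact uniformity at a posterior draw underlies the checks in [1,3–6], several of which were designed for hierarchical models. These exact results require the parameters to follow the distribution assumed in the analysis. At a fixed parameter of a regular finite-dimensional model, Johnson [2] established calibration for a chi-square discrepancy. Robins et al. [7] analyzed other Bayesian p-values for asymptotically normal statistics.

Approximate co-sufficient sampling [8] allows arbitrary test statistics. Its recent Bayesian version [9] conditions on many posterior draws and covers a wider range of models. Both methods replace simulation from the likelihood by conditional simulation in the data space, so their guarantees concern a different p-value.

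For Dirichlet process mixtures, moment matching gives nearly parametric contraction rates [10], and Bernstein–von Mises theorems are available for an additional Euclidean parameter [11]. Lambert and Tierney [12] studied the asymptotic normality of the maximum likelihood estimates of mixed Poisson probabilities. We know of no posterior counterpart of their result, nor of an earlier proof that the SPP is calibrated under a fixed, unknown, nonparametric random-effects distribution.

Our proofs borrow several ideas. Lemma 1 uses the chaos expansion of a permanent, as in Harchaoui et al. [13], and adapts to uncentered arrays the complex Gaussian bounds of Han and Niles-Weed [14]. Lemma 2 uses the moment matching of [10]. Theorem 1 is an infinitesimal version of the change of variables of Castillo and Rousseau [15]. It combines the quasi-invariance of the gamma process [16] with Stein's characterization of the normal law [17].

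### Hierarchical setting

We observe $n$ independent units with $m\ge1$ counts each, where $m$ is fixed. In the probabilistic model,

$$\lambda_i\sim G_0,\qquad X_{ij}\mid\lambda_i\sim\mathrm{Poisson}\big(\lambda_i\,q_j(\beta_0)\big)\quad\text{independently for } j=1,\dots,m .$$

Here $q_j(\beta)\propto\exp(o_j+z_j^\top\beta)$ and $\sum_jq_j(\beta)=1$. The offsets $o_j$ and covariates $z_j$ are known, and $\beta\mapsto q(\beta)$ is one-to-one. The parameter $\beta$ may be absent, as it is when $m=1$.

The statistical model has the same likelihood. It takes the $\lambda_i$ to be independent draws from $G$, and gives $G$ a Dirichlet process prior with fixed mass $a>0$ and base distribution $H$. Independently, $\beta$ has a proper, continuous, positive prior density. We assume:

- **(A1)** $G_0$ dominates a positive multiple of Lebesgue measure on a nondegenerate compact interval $I\subset(0,\infty)$;
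- **(A2)** for some $0<c_1\le c_2$ and all large $t$, $\ \exp(-t^{c_2})\le G_0((t,\infty))\le\exp(-t^{c_1})$;
- **(A3)** for some $C$, $H$ has a density at least $\exp\{-C(1+|\log\lambda|)^C\}$ on $(0,\infty)$.

Gamma, Weibull, inverse Gaussian and half-normal distributions satisfy (A1) and (A2). So do their finite mixtures, and their mixtures with any bounded distribution, such as a point mass at zero. Log-normal and half-Cauchy base measures satisfy (A3).

Let $(\tilde\beta,\tilde G,\tilde\lambda_1,\dots,\tilde\lambda_n)$ be one posterior draw. Write $f$ and $F$ for the Poisson probability and distribution functions. The *uniformized data*, or randomized quantile residuals [1,18], are

$$U_{ij}=F\big(X_{ij}-1\mid\tilde\lambda_iq_j(\tilde\beta)\big)+V_{ij}\,f\big(X_{ij}\mid\tilde\lambda_iq_j(\tilde\beta)\big),$$

with independent uniform $V_{ij}$. Their normal quantiles are the *normalized data*. A discrepancy function of the normalized data is thus any measurable function $d$ of $\mathbf U=(U_{ij})$. Replicates simulated at the draw have exactly uniform residuals $\mathbf U'$, so the SPP is

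$$p_{nsp}=\Pr\{d(\mathbf U')>d(\mathbf U)\mid\mathbf U\}+\varepsilon\Pr\{d(\mathbf U')=d(\mathbf U)\mid\mathbf U\},$$

where $\varepsilon$ is an independent uniform variable.

The *oracle* performs the same computation with $(\beta_0,G_0)$ known, drawing only the random effects from their posterior. Its residuals $\mathbf U^0$ are exactly independent and uniform, because its pairs $(\tilde\lambda_i,X_i)$ have the law of $(\lambda_i,X_i)$.

### Notation

Put $|x|=\sum_jx_j$ and $S_i=|X_i|$. Let $p_G(s)=\int f(s\mid\lambda)\,dG(\lambda)$, and let $K_\beta(x)$ be the multinomial probability of $x$ given $|x|$. A unit then has probability function $P_{\beta,G}(x)=K_\beta(x)p_G(|x|)$. By this factorization, $\tilde\beta$ and $\tilde G$ are independent given the data $\mathbf X$.

A subscript $0$ refers to the truth, a tilde to the posterior draw, and a hat to empirical frequencies. We write $p(h)$ for $\sum_s p(s)h(s)$, and $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$.

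Let $\mu$ be the uniform law on $[0,1]^m$. Under $(\beta,G)$, a unit can be generated by drawing $\lambda\sim G$ and $U\sim\mu$ independently and letting $X_j$ be the $U_j$-quantile of $\mathrm{Poisson}(\lambda q_j(\beta))$. Let $w_x$ be the density of $U$ given $X=x$. Given $(\mathbf X,\tilde\beta,\tilde G)$, the residual vectors $U_i$ are independent with densities $\tilde w_{X_i}$.

Finally, set $L=\log n$ and $r=\lfloor L^{1/20}\rfloor$. The symbol $\ell$ denotes a deterministic sequence bounded by $\exp\{(\log L)^C\}$. Like the positive constants $c$ and $C$, it may change from line to line. We often use that $\ell\exp(-r^\gamma)\to0$ for each $\gamma>0$, and that $\ell\,C^r(3r)!=n^{o(1)}$.

## Results

### A reduction to two statistics

**The law of shuffled residuals is governed by a sum and a covariance.** This step does not use the Poisson model. An *array* is a sequence of random $n$-tuples $(w_1,\dots,w_n)$ of probability densities in $L^2(\mu)$. Its *output* is obtained by drawing one point from each density, independently, and listing the points in uniformly random order. Put

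$$\omega_i=w_i-1,\qquad Z_n=n^{-1/2}\sum_i\omega_i,\qquad Q_n=n^{-1}\sum_i\omega_i\otimes\omega_i .$$

We say that the array has limit $(Z,Q)$, with $Q$ nonrandom, if $Z_n\to Z$ in distribution in $L^2(\mu)$, $Q_n\to Q$ in trace norm in probability, and $\max_i\|\omega_i\|^2/n\to0$ in probability.

**Lemma 1.** *If two arrays have the same limit $(Z,Q)$ and the operator norm satisfies $\|Q\|<1$, then the total variation distance between their outputs tends to zero.*

**Proof.** Given the array, the output has density

$$R(u)=\frac1{n!}\sum_\sigma\prod_j\{1+\omega_{\sigma(j)}(u_j)\}=\sum_{J\subset\{1,\dots,n\}}T_{|J|}(u_J),$$

where $T_k$ is the average of $\omega_{i_1}\otimes\dots\otimes\omega_{i_k}$ over distinct indices. The terms are orthogonal because each $\omega_i$ has mean zero. Put $Y_k=\binom nk^{1/2}T_k$, and use primes for the second array. For the cutoffs $\chi,\chi'$ defined next,

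$$\|E(\chi R)-E(\chi'R')\|^2=\sum_{k=0}^n\|E(\chi Y_k)-E(\chi'Y_k')\|^2. \tag{1}$$

Fix $\rho\in(\|Q\|,1)$ and $A>0$. Let $\chi_A$ be continuous with values in $[0,1]$, equal to $1$ on $[0,A]$ and to $0$ beyond $A+1$. Take

$$\chi=\chi_A(\|Z_n\|)\,1\{\|Q_n\|\le\rho,\ \operatorname{tr}Q_n\le\operatorname{tr}Q+1\}.$$

Fix $k$. By Newton's identities, $Y_k$ is, up to a factor tending to one, a fixed polynomial in the symmetric tensors $n^{-j/2}\sum_i\omega_i^{\otimes j}$, $j\le k$. These tensors are $Z_n$, $Q_n$ and, for $j\ge3$, terms tending to zero in probability. All are bounded when $\chi>0$. Hence each term of (1) tends to zero.

It remains to bound $Y_k$ for large $k$, uniformly in $n$. Condition on the array. Let $\zeta$ be a standard complex Gaussian vector on the span of the $\omega_i$, and put $\zeta_i=\langle\omega_i,\zeta\rangle$. Let $e_k$ be the $k$th elementary symmetric polynomial of the $\zeta_i$. A symmetric tensor $T$ satisfies $E|\langle T,\zeta^{\otimes k}\rangle|^2=k!\|T\|^2$, so

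$$\|Y_k\|^2=\frac{E|e_k|^2}{k!\binom nk}.$$

Write $\bar\zeta$ and $v$ for the averages of $\zeta_i$ and $|\zeta_i|^2$. Cauchy's estimate for the polynomial $\prod_i(1+\tau\zeta_i)$ and the arithmetic–geometric mean inequality give

$$|e_k|^2\le t^{-2k}(1+2t|\bar\zeta|+t^2v)^n\qquad(t>0).$$

For $\delta>0$ let $v_*=v+n|\bar\zeta|^2/(\delta^2k)$. When $k<n$, choose $t^2v_*=k/(n-k)$. Then $t|\bar\zeta|(n-k)\le\delta k$, and Stirling's bounds give

$$|e_k|^2\le e^{2\delta k}v_*^k\,\frac{n^n}{k^k(n-k)^{n-k}}\le3\sqrt k\,e^{2\delta k}v_*^k\binom nk .$$

The final bound also holds for $k=n$, since $|e_n|^2\le v^n$.

Now $v_*$ is the quadratic form in $\zeta$ of $B=Q_n+Z_n\otimes Z_n/(\delta^2k)$. Choose $y>1$ with $y\rho<1$, and then $\delta$ with $e^{2\delta}<y$. When $\chi>0$ and $k$ is large, $\|yB\|$ is bounded away from $1$ and $\operatorname{tr}B$ is bounded. Therefore

$$E v_*^k/k!\le y^{-k}Ee^{yv_*}=y^{-k}\det(\mathrm{Id}-yB)^{-1}\le Cy^{-k}.$$

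It follows that $\|Y_k\|^2\le C\sqrt k\,(e^{2\delta}/y)^k$, so (1) tends to zero by dominated convergence. Finally,

$$\|ER-ER'\|_1\le\|E(\chi R)-E(\chi'R')\|+E(1-\chi)+E(1-\chi').$$

Let $n\to\infty$ and then $A\to\infty$. ∎

### The posterior of the random-effects distribution

We assume (A1)–(A3) from here through Theorem 3.

**The fitted probabilities are close to the observed frequencies.**

**Lemma 2.** *There are a sequence $\ell$, integers $s_n\le L^C$ and data events $E_n$ with $\Pr(E_n)\to1$ on which $\max_iS_i\le s_n$, $d_H(\hat p,p_0)\le\ell/\sqrt n$, and the set*

$$\mathcal G_n=\{G:d_H(p_G,p_0)\le\ell/\sqrt n\}$$

*has posterior probability at least $1-e^{-L^2}$. Moreover, with probability tending to one,*

$$\hat p\le\ell\,\tilde p\qquad\text{and}\qquad n\sum_s\frac{\{\hat p(s)-\tilde p(s)\}^2}{\tilde p(s)}\le\ell. \tag{2}$$

**Proof.** By (A2) and a Poisson tail bound, $P_0(S\ge s)\le C\exp(-s^c)$. Choose $s_n\le L^C$ so that $P_0(S>s_n)$ and $G_0((s_n,\infty))$ are at most $n^{-4}$. With probability tending to one, every $i$ satisfies $S_i\le s_n$ and $p_0(S_i)\ge n^{-2}$.

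There are at most $(n+1)^{s_n+1}$ empirical distributions on $\{0,\dots,s_n\}$. Each has probability at most $\exp\{-n\,\mathrm{KL}(\hat p\|p_0)\}$. Hence also $n\,\mathrm{KL}(\hat p\|p_0)\le\ell$ with probability tending to one. These three properties define $E_n$.

Move the mass of $G_0$ outside $[n^{-4},s_n]$ to the nearest endpoint. By Carathéodory's theorem, the resulting probabilities of $0,\dots,s_n$ are matched by a mixing distribution on that interval with $J\le s_n+2$ atoms. In the stick-breaking construction of $G$ [19], require the first $J$ locations and break proportions to lie within $n^{-4}$ of those of this distribution. By (A3), this event has prior probability at least $\exp(-L^C)$.

On that event $|p_G(s)-p_0(s)|\le n^{-3}$ for $s\le s_n$, since $|\partial_\lambda f|\le1$. Thus $\prod_ip_G(S_i)/p_0(S_i)\ge(1-1/n)^n$ on $E_n$. The posterior density relative to the prior is proportional to $\exp\{-n\,\mathrm{KL}(\hat p\|p_G)\}$, and we have just shown that its normalizing constant is at least $e^{-\ell}$. So $n\,\mathrm{KL}(\hat p\|p_G)>\ell+L^2$ has posterior probability at most $e^{-L^2}$. The first assertion follows from $d_H^2\le\mathrm{KL}$.

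For (2), fix an observed value $s=S_i$. The posterior mean of $G$ given the other units dominates $aH/(a+n-1)$. Therefore

$$E\{1/\tilde p(s)\mid\mathbf X\}=\frac1{E\{p_G(s)\mid S_j,\ j\ne i\}}\le\frac{a+n-1}{a\,p_H(s)}\le n\ell .$$

The last step uses (A3) on $[s+1,s+2]$ and $s\le s_n$. Markov's inequality and a union bound give $\tilde p(s)\ge1/(n\ell)$ for all observed $s$, with probability tending to one. For these $s$ we get $\sqrt{\hat p(s)}\le\sqrt{\tilde p(s)}+\ell/\sqrt n\le\ell\sqrt{\tilde p(s)}$. This proves the first part of (2). The second follows by factoring $\hat p-\tilde p=(\sqrt{\hat p}-\sqrt{\tilde p})(\sqrt{\hat p}+\sqrt{\tilde p})$. ∎

**Plausible mixing distributions are spread out, and their large counts say little about the residuals.** Put $k=3r$ and define the matrix

$$M(G)=\Big(\int_I\lambda^{s+j}e^{-\lambda}\,dG(\lambda)\Big)_{0\le s,j\le k}.$$

**Lemma 3.** *The following hold uniformly over $G\in\mathcal G_n$ as $n\to\infty$.*

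*(a) $G\to G_0$ weakly, and $p_G(s)/p_0(s)\to1$ uniformly in $s\le k$.*

*(b) The smallest eigenvalue of $M(G)$ is at least $c^k$.*

*(c) There is $\gamma>0$ such that, with $\alpha(s)=C\exp(-s^\gamma)$, for every $\beta$, every $s\le r$ and every function $b$ vanishing on $\{|x|<s\}$,*

$$\big\|E_{\beta,G}\{b(X)\mid U\}\big\|_{L^2(\mu)}\le\alpha(s)\,\|b\|_{L^2(P_{\beta,G})}.$$

*For $G=G_0$, part (c) holds for every $s$.*

**Proof.** (a) By (A1), $p_0(s)\ge c^{s+1}/s!=n^{-o(1)}$ for $s\le k$, which gives the ratios. Consider

$$\Psi(z)=\int e^{(z-1)\lambda}\,d(G-G_0)(\lambda).$$

For $|z|\le1$ this equals $\sum_s\{p_G(s)-p_0(s)\}z^s$, so $|\Psi(z)|\le n^{-1/3}$. The Laplace transforms therefore converge on $[0,1]$, which implies weak convergence.

(b) The function $\Psi$ is analytic and bounded by $2$ on $\{\operatorname{Re}z<1\}$. The map $z\mapsto z/(2-z)$ sends this half-plane onto the unit disc, and the disc of radius $1/3$ comes from points with $|z|\le1$. Hadamard's three-circle theorem gives

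$$|\Psi(i\xi)|\le2n^{-c/(1+\xi^2)}\qquad(\xi\in\mathbb R).$$

Let $\tau$ be a tent function of height one on a subinterval of $I$ of length $\delta=|I|/(4k^2)$. Its Fourier transform is bounded by $\min\{\delta,C/(\delta\xi^2)\}$. Splitting the inversion integral at $|\xi|=L^{1/4}$ gives

$$\Big|\int\tau e^{-\lambda}\,d(G-G_0)\Big|\le CL^{1/4}e^{-c\sqrt L}+\frac C{\delta L^{1/4}}=o(\delta),$$

because $\delta\asymp L^{-1/10}$. By (A1), $e^{-\lambda}dG$ therefore gives mass at least $c\delta$ to every such subinterval.

Take a polynomial of degree at most $k$ whose coefficient vector has norm one. Its maximum modulus on $I$ is at least $c^k$, by expansion in Chebyshev polynomials. By Markov's derivative inequality, its modulus is at least half that maximum on some subinterval of length $\delta$. Integrating its square proves (b).

(c) Split $b(X)$ according to whether $\lambda>t$. For the first part, use the conditional Cauchy–Schwarz inequality and the independence of $\lambda$ and $U$. For the second, use Jensen's inequality and the fact that $P_G(\lambda\le t\mid S=s)$ is nonincreasing in $s$. The ratio of the two norms in (c) is then at most

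$$G((t,\infty))^{1/2}+P_G(\lambda\le t\mid S=s)^{1/2}. \tag{3}$$

Take $t=s^{\gamma_0}$ and $t'=(2t)^{2c_2/c_1}$, with $\gamma_0>0$ so small that $t'+(2t)^{c_2}=o(s)$. For large $s\le r$,

$$G((t,\infty))\le2P_G(S\ge t/2)\le2P_0(S\ge t/2)+\ell/\sqrt n\le C\exp(-s^c).$$

By (A2), $s!\,p_0(s)\ge(2t)^se^{-t'}G_0((2t,t'])\ge(2t)^se^{-o(s)}$. Together with (a), this gives

$$P_G(\lambda\le t\mid S=s)\le\frac{t^s}{s!\,p_G(s)}\le2^{-s}e^{o(s)}.$$

These two estimates bound (3). Small $s$ are covered by enlarging $C$. For $G=G_0$ the restriction $s\le r$ is not needed. ∎

**The posterior of the mixture probabilities is asymptotically normal.** For a function $h$ of the total, put $W_h=\sqrt n(\hat p-\tilde p)(h)$.

**Theorem 1.** *Assume (A1)–(A3). For every finitely supported $h$, the law of $W_h$ given the data converges weakly to $N(0,\operatorname{Var}_{p_0}h)$, uniformly on $E_n$. Moreover, on $E_n$ and for large $n$, $E(|W_h|\mid\mathbf X)\le3$ for every $h$ supported on $\{0,\dots,r\}$ with $p_0(h^2)\le1$.*

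**Proof.** *Integration by parts.* For bounded $g$, let $G_t\propto e^{tg}G$, and let $D_g$ denote differentiation along $G_t$ at $t=0$. Write $G$ as a gamma process $\Gamma$ divided by its total mass, which is independent of $G$ and $\mathrm{Gamma}(a,1)$ distributed. The formula

$$Ee^{-\Gamma(\phi)}=\exp\{-aH(\log(1+\phi))\}$$

shows that the law of $e^{tg}\Gamma$ has density $\exp\{-atH(g)-\Gamma(e^{-tg}-1)\}$ relative to that of $\Gamma$. Integrating out the total mass, the law of $G_t$ has density $e^{-atH(g)}G(e^{-tg})^{-a}$ relative to the prior.

Let $v_g(s)=E_G\{g(\lambda)\mid S=s\}$. The derivative $D_g$ of the log-likelihood is $n(\hat p-p_G)(v_g)$. Differentiating the change of variables gives the posterior identity

$$E\Big[D_g\Phi+\Phi\,\big\{n(\hat p-p_G)(v_g)-a(G-H)(g)\big\}\,\Big|\,\mathbf X\Big]=0. \tag{4}$$

It holds for bounded functionals $\Phi(G)$ with bounded derivatives along these paths.

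*Choice of direction.* Let $h$ be as in the second assertion. By rescaling, this also covers the first. For $0\le s,j\le k$, put $g_j(\lambda)=\lambda^j1_I(\lambda)$ and $y_s(G)=s!\,p_G(s)h(s)$. Define

$$\kappa(G)=\{M(G)+n^{-1/10}\mathrm{Id}\}^{-1}y(G),\qquad g=\sum_j\kappa_j(G)g_j .$$

We have $\|h\|_\infty\le n^{o(1)}$. Hence, for every $G$,

$$|\kappa|\le n^{1/10+o(1)},\qquad|D_{g_j}\kappa|\le n^{1/5+o(1)}. \tag{5}$$

For $G\in\mathcal G_n$, Lemma 3 gives the better bound $|\kappa|+\|g\|_\infty\le C^r r!$. For such $G$ we claim that

$$\|v_g-h\|_{L^2(p_G)}\le e^{-r},\qquad\|v_g-h\|_\infty\le n^{o(1)}. \tag{6}$$

Indeed, for $s\le k$,

$$s!\,p_G(s)v_g(s)=(M\kappa)_s=y_s-n^{-1/10}\kappa_s,$$

so $|v_g(s)-h(s)|\le n^{-1/10+o(1)}$. For $s>k$ we have $h(s)=0$. Since $g$ vanishes outside $I$, Jensen's inequality gives

$$\sum_{s>k}p_G(s)v_g(s)^2\le\|g\|_\infty^2\frac{(\sup I)^{k+1}}{(k+1)!}\le\frac{C^r(r!)^2}{(3r)!}\le\frac{C^r}{r!}.$$

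This proves the first bound in (6). The second follows from $|v_g|\le\|g\|_\infty$.

For any function $e$,

$$|(\hat p-p_G)(e)|\le2d_H(\hat p,p_G)\|e\|_{L^2(p_G)}+d_H(\hat p,p_G)^2\|e\|_\infty .$$

Thus (6) gives $\sqrt n(\hat p-p_G)(v_g)=W_h+o(1)$ on $E_n$, where $W_h$ is evaluated at $G$. Writing $\sigma^2=\operatorname{Var}_{p_0}h$, it also gives

$$-n^{-1/2}\sum_j\kappa_jD_{g_j}W_h=\operatorname{Cov}_{p_G}(h,v_g)=\sigma^2+o(1).$$

*Stein's equation.* Let $\phi$ be continuously differentiable with $|\phi|,|\phi'|\le1$. Apply (4) in direction $g_j$ to $\Phi=\kappa_j\phi(W_h)$, sum over $j$, and divide by $\sqrt n$. By (5), the terms containing $D_{g_j}\kappa_j$ or $a$ vanish uniformly. All integrands are bounded by a power of $n$, so the complement of $\mathcal G_n$ contributes $o(1)$ by Lemma 2. We obtain

$$E\{W_h\phi(W_h)-\sigma^2\phi'(W_h)\mid\mathbf X\}=o(1),$$

uniformly in $h$, in $\phi$ and on $E_n$.

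The choice $\phi(w)=w/\sqrt{1+w^2}$ gives the moment bound, because $|w|\le w\phi(w)+1$. Multiples of $e^{itw}$ show that the conditional characteristic function $\varphi$ of $W_h$ satisfies $\varphi'(t)=-\sigma^2t\varphi(t)+o(1)$, locally uniformly in $t$. Hence $\varphi(t)\to e^{-\sigma^2t^2/2}$. ∎

### The sampled posterior p-value

**$p_{nsp}$ is asymptotically uniform when $G_0$ is unknown.**

**Theorem 2.** *In the balanced Poisson model, under (A1)–(A3),*

$$d_{TV}\big(\mathrm{Law}(\mathbf U),\ \mathrm{Uniform}([0,1]^{nm})\big)\longrightarrow0 .$$

*Consequently, with $d$ ranging over all measurable functions of $\mathbf U$,*

$$\sup_d\ \sup_{0\le t\le1}\big|\Pr(p_{nsp}\le t)-t\big|\longrightarrow0 .$$

**Proof.** The rows of $\mathbf U$ are exchangeable, so shuffling them does not change its law. Thus $\mathbf U$ has the law of the output of the array $(\tilde w_{X_i})$. Likewise, $\mathbf U^0$ corresponds to the oracle array $(w^0_{X_i})$. We verify the conditions of Lemma 1.

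Put $\Delta=\sqrt n(\hat P-\tilde P)$ and $\mathbb G_n=\sqrt n(\hat P-P_0)$. Since $\sum_xP_{\beta,G}(x)w_x=1$ for every $(\beta,G)$, the two arrays have

$$Z_n=\sum_x\Delta(x)\tilde w_x,\qquad Z_n^0=\sum_x\mathbb G_n(x)w_x^0 .$$

With $s=|x|$, decompose $\Delta(x)$ as $\Delta_1+\Delta_2+\Delta_3$, where

$$\Delta_1=\sqrt n\{\hat P(x)-K_0(x)\hat p(s)\},\quad\Delta_2=\sqrt n\{K_0(x)-\tilde K(x)\}\hat p(s),\quad\Delta_3=\tilde K(x)\sqrt n\{\hat p(s)-\tilde p(s)\}.$$

*Step 1: finitely many outcomes.* Let $\eta=\nabla_\beta\log K_\beta$ at $\beta_0$, and let $\mathcal I=P_0(\eta\eta^\top)$. Note that $E_0(\eta\mid S)=0$. The posterior of $\beta$ is that of a regular multinomial model with $\sum_iS_i$ trials. By the parametric Bernstein–von Mises theorem [20, Theorem 10.1], the conditional law of $\sqrt n(\tilde\beta-\beta_0)$ is within $o_P(1)$ of $N(\mathcal I^{-1}\mathbb G_n(\eta),\mathcal I^{-1})$ in total variation.

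Let $\Pi$ be the orthogonal projection in $L^2(P_0)$ onto the functions of $S$ together with the components of $\eta$. Thus

$$\Pi b=\bar b+P_0(b\eta)^\top\mathcal I^{-1}\eta,\qquad\bar b=E_0(b\mid S).$$

For finitely supported $b$, the three parts of $\Delta(b)$ are, up to $o_P(1)$,

$$\mathbb G_n(b-\bar b),\qquad-\sqrt n(\tilde\beta-\beta_0)^\top P_0(b\eta),\qquad W_{\bar b}.$$

The last two are independent given the data. By Theorem 1,

$$\Delta(b)=\mathbb G_n(b-\Pi b)+N_n+o_P(1), \tag{7}$$

where the conditional law of $N_n$ tends in probability to $N(0,\operatorname{Var}_0\Pi b)$. Hence $\Delta(b)$ and $\mathbb G_n(b)$ both converge to $N(0,\operatorname{Var}_0b)$. By the Cramér–Wold device, $\Delta$ and $\mathbb G_n$ have the same finite-dimensional limits.

Next, $P_{\beta,G}(x)w_x(u)$ is the $G$-mass of the interval of $\lambda$ on which $u$ produces $x$. Its positive endpoints are continuous in $\beta$. For almost every $u$, their values at $\beta_0$ are not atoms of $G_0$. Lemma 3(a) and bounded convergence give $\tilde w_x\to w_x^0$ in $L^2(\mu)$, in probability, for every $x$.

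Thus, for fixed $J$, the contributions of $\{|x|\le J\}$ to $Z_n$ and $Q_n$ have the same limits for both arrays.

*Step 2: totals between $J$ and $r$.* Uniformly for $|x|\le\max(s_n,r)$,

$$|\tilde K(x)/K_0(x)-1|\le|x|\,O_P(n^{-1/2}). \tag{8}$$

Given all the totals,

$$E(\Delta_1^2\mid S_1,\dots,S_n)\le K_0(x)\hat p(s)=E(\hat P(x)\mid S_1,\dots,S_n). \tag{9}$$

By (8) and Lemma 3(a), with probability tending to one, $\tilde P(x)\ge P_0(x)/2$ for all $|x|\le r$. Bound $\Delta_1$ by (9), $\Delta_2$ by (8), and $\Delta_3$ by Theorem 1 with $h=1_{\{s\}}/\sqrt{p_0(s)}$. This gives, with probability tending to one,

$$|\Delta(x)|/\sqrt{\tilde P(x)}\le A_x+|x|\,O_P(1)\qquad(|x|\le r),$$

where $E(A_x1_{E_n})\le C$ and the $O_P(1)$ term does not depend on $x$.

Lemma 3(c), applied to an indicator, gives $\sqrt{\tilde P(x)}\,\|\tilde w_x\|\le\alpha(\min(|x|,r))$. The present range therefore contributes at most

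$$\sum_{J<|x|\le r}\alpha(|x|)\{A_x+|x|\,O_P(1)\}\qquad\text{and}\qquad2\sum_{J<|x|\le r}\alpha(|x|)^2\,\frac{\hat P(x)}{P_0(x)}$$

to $\|Z_n\|$ and $\operatorname{tr}Q_n$, respectively. The number of $x$ with $|x|=s$ is polynomial in $s$. Both bounds thus vanish in probability when $n\to\infty$ and then $J\to\infty$.

*Step 3: totals above $r$.* There are at most $\ell$ vectors with $|x|\le s_n$, and $\Delta_1=\Delta_2=0$ for the others on $E_n$. Combining (2), (8), (9) and Markov's inequality gives, with probability tending to one,

$$\sum_x\Delta(x)^2/\tilde P(x)\le\ell,\qquad\sum_x\hat P(x)/\tilde P(x)\le\ell .$$

The contribution of $\{|x|>r\}$ to $Z_n$ is $E_{\tilde\beta,\tilde G}\{b(X)\mid U\}$ with $b=1_{\{|x|>r\}}\Delta/\tilde P$. By Lemma 3(c), its norm is at most $\ell\alpha(r)\to0$. The contribution to $\operatorname{tr}Q_n$ is at most $\ell\alpha(r)^2\to0$.

For the oracle, the expected contributions of $\{|x|>J\}$ are at most $\sum_{|x|>J}\alpha(|x|)$ and $\sum_{|x|>J}\alpha(|x|)^2$, which vanish as $J\to\infty$. For both arrays, the trace bounds and Step 1 also give $\max_i\|\omega_i\|^2/n\to0$. The arrays therefore have the same limit $(Z,Q)$, with

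$$Q=\sum_xP_0(x)\,(w_x^0-1)\otimes(w_x^0-1).$$

*Step 4: $\|Q\|<1$.* We have $\langle\phi,Q\phi\rangle=\operatorname{Var}E_0\{\phi(U)\mid X\}\le\|\phi\|^2$, and $Q$ is compact. If $\|Q\|=1$, some nonconstant $\phi(U)$ is almost surely a function of $X$.

By (A1) and Fubini's theorem, for almost every $\lambda\in I$, $\phi$ is then almost everywhere constant on each box of the grid with cut points $F(s\mid\lambda q_j(\beta_0))$. Choose two such values of $\lambda$ whose grids share no cut point in any coordinate. Given the first value, this excludes only countably many choices of the second. Any two adjacent boxes of the first grid overlap a common box of the second. Hence $\phi$ is constant, a contradiction.

Lemma 1 now gives the first assertion. The second follows because the SPP computed from the exactly uniform $\mathbf U^0$ is uniform for every $d$. ∎

**Local power is that of the oracle after removing the nuisance directions.** Suppose now that the units are independent with a common law $P_n$. Call this a *local alternative with score* $\psi$ if

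$$\sqrt n\big(\sqrt{P_n}-\sqrt{P_0}\big)\to\tfrac12\psi\sqrt{P_0}$$

in square-summable norm.

**Theorem 3.** *Assume (A1)–(A3). The law of $\mathbf U$ under a local alternative with score $\psi$, and the law of $\mathbf U^0$ under a local alternative with score $\psi-\Pi\psi$, have total variation distance tending to zero. In particular, if $\Pi\psi=0$, the difference in power between the SPP and the oracle's SPP tends to zero, uniformly over levels and discrepancy functions of the normalized data.*

**Proof.** Both alternatives are contiguous to the null. The convergences in probability and the remainder estimates of the preceding proof therefore remain valid. By Le Cam's third lemma [20, Chapter 6], the limit of (7) acquires the mean

$$P_0\{(b-\Pi b)\psi\}=P_0\{b(\psi-\Pi\psi)\}$$

and keeps its variance. This is also the limit of $\mathbb G_n(b)$ under the second alternative. The two arrays again have the same limit, and Lemma 1 applies. ∎

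**A statistical prior that is too restrictive destroys calibration.**

**Proposition.** *Let $m=1$. In both of the following cases the likelihood is correct and $G_0$ satisfies (A1) and (A2), yet $p_{nsp}\to0$ in probability.*

*(a) The analysis fixes $G$ at a gamma distribution, $G_0=(1-\delta)G+\delta\,\mathrm{Dirac}_0$ with $0<\delta<1$, and $d$ is the Kolmogorov–Smirnov distance of the residuals from uniformity.*

*(b) The analysis uses a Dirichlet process with a gamma base measure, $G_0((t,\infty))=\exp(-t^{1/4})$, and $d=\max_i|U_i-1/2|$.*

**Proof.** (a) The residuals are independent with density $1-\delta+\delta w_0(u)$, where $w_0(u)=G([0,-\log u])/p_G(0)$. This density is not constant, so the Kolmogorov–Smirnov test is consistent against it.

(b) The $\lambda_i$ are fourth powers of standard exponential variables. The largest is asymptotic to $L^4$ and exceeds the second largest by an amount of order $L^3$ in probability. Also $\max_i|S_i-\lambda_i|=O_P(L^{5/2})$. With probability tending to one, the largest count $S^*$ thus lies in $[L^4/2,2L^4]$ and exceeds every other count by more than $2L^{2.9}$.

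Consider that unit in the posterior draw. If it shares its random effect with another unit, one of the two satisfies $|S_i-\tilde\lambda_i|\ge L^{2.9}$. Otherwise, given the partition, its effect is gamma distributed with shape $\nu+S^*$ and rate $\tau+1$, where $\nu,\tau>0$ are the shape and rate of $H$. It then satisfies the same inequality with probability tending to one.

The Poisson tail from $s$ outward, away from the mean $\lambda$, is at most $\exp\{-(s-\lambda)^2/(2\max(s,\lambda))\}$. Some residual therefore lies within $\exp(-cL^{1.8})$ of $0$ or $1$. Hence $p_{nsp}\le2n\exp(-cL^{1.8})\to0$. ∎

## Discussion

### Synthesis of results

Under (A1)–(A3), one posterior draw gives residuals that no test can asymptotically distinguish from an independent uniform sample. Theorem 2 covers moments, extremes, spacings, the statistic $Z_a$ used in [1], and tests of spatial or serial dependence. It also covers any combination of these checks, including a discrepancy selected from the residuals, provided the selection is repeated on each replicate.

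Two mechanisms explain the result. For moderate counts, the posterior noise in the mixture probabilities restores exactly the variance removed by fitting them. For large counts we have no such normal approximation, and none is needed. A large count is almost always explained by a large random effect, so it carries little information about its residual.

### Comparison with other p-values

Unlike approximate co-sufficient sampling [8,9], the SPP needs only one fit and ordinary simulation. Those methods, however, allow arbitrary statistics of the raw data, whereas our theorems concern normalized data. The Bernoulli simulations in [1] already suggest caution with raw-data discrepancies at a fixed truth.

Exact conditional tests are also available in the present model, for instance by conditioning on unit and column totals. Such tests cannot examine the totals and are empty when $m=1$. Our results concern the generic check that an analyst obtains directly from posterior output.

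### Notes on use

Gosselin's simulations favored statistical priors that are less informative than the probabilistic prior. Theorem 2 and the Proposition give a hierarchical version of this advice. A Dirichlet process with the conjugate gamma base can fail for a truth under which a log-normal base succeeds. A normal base measure on the log scale is therefore a suitable choice.

Flexibility has a cost, which Theorem 3 quantifies. Identically distributed local departures that only change the law of the totals are absorbed into $G$. When $m=1$ this includes every identically distributed local alternative. Replication within units is needed to detect such departures from the Poisson likelihood.

### Final remarks

The results are asymptotic, hold at each fixed $G_0$, and assume an exact posterior draw. We give no finite-sample error bound. Assumption (A2) excludes true distributions that are log-normal or have bounded support, and we do not treat unbalanced designs or other likelihoods. Lemma 1 is free of these restrictions. For other hierarchical models with exchangeable residuals and square-integrable conditional residual densities, it reduces calibration for all discrepancy functions of the residuals to a limit theorem for $(Z_n,Q_n)$, a negligibility condition and the bound $\|Q\|<1$.
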